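\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pe}[1]{\langle #1\rangle}

\title{Minimaxity across dimensions under a fixed hyperprior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maruyama and Matsuda (2024) proved that the half-Cauchy prior gives a minimax estimator of a $p$-variate normal mean for $p\geq7$, checking the low dimensions one at a time. We ask whether, for a fixed hyperprior, minimaxity in one dimension implies minimaxity in the next. In general it does not: every subset of $\{5,6,\dots\}$ is the set of minimax dimensions of some smooth, positive, proper hyperprior. The situation changes under a monotonicity condition that covers all decreasing densities of the scale parameter and all U-shaped beta priors. For these hyperpriors, Stein's superharmonicity condition passes to every higher dimension, and so does minimaxity itself above an absolute constant. Such a hyperprior is minimax in some dimension exactly when its tail is doubling.
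\end{abstract}

\section{Introduction}
We work with the hierarchical model
\begin{equation}\label{model}
y\mid\beta\sim\mathcal N_p(\beta,I_p),\qquad
\beta\mid\kappa\sim\mathcal N_p\Bigl(0,\frac{1-\kappa}{\kappa}I_p\Bigr),\qquad \kappa\sim\pi(\kappa),
\end{equation}
where the hyperprior $\pi$ is a probability density on $(0,1)$ that does not depend on $p$. Under quadratic loss the Bayes estimator is $\hat\beta=(1-\mathrm E[\kappa\mid y])y$. It is minimax if and only if its risk never exceeds $p$. A sufficient condition is that the unbiased risk estimate of \citet{Stein} never exceeds $p$, or equivalently that the square root of the marginal density is superharmonic. We call this \emph{Stein's condition}.

\citet{PS} recommended $\pi(\kappa)\propto\kappa^{-1/2}(1-\kappa)^{-1/2}$, under which the scale $\lambda=\sqrt{(1-\kappa)/\kappa}$ is half-Cauchy. \citet{MM24} established Stein's condition for this prior when $p\geq7$. They treat $p\geq11$ by a general theorem and each of $p=7,8,9,10$ by verified computation. Would the case $p=7$ alone have been enough? One expects shrinkage to become safer as $p$ grows. But the shrinkage function also changes with $p$, since the likelihood resolves finer features of $\pi$.

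Let $\mathcal M(\pi)$ be the set of dimensions in which $\hat\beta$ is minimax, and $\mathcal S(\pi)$ the set in which Stein's condition holds. No spherically symmetric proper Bayes estimator is minimax for $p\leq4$ \citep{Str72}, so
\[
\mathcal S(\pi)\subset\mathcal M(\pi)\subset\{5,6,\dots\}.
\]
Our first result says that neither set obeys any further restriction.

\begin{theorem}\label{thm:any}
For every $A\subset\{5,6,\dots\}$ there is a positive, infinitely differentiable probability density $\pi$ on $(0,1)$ with $\mathcal M(\pi)=\mathcal S(\pi)=A$.
\end{theorem}

For example, one hyperprior is minimax in every dimension $p\geq5$ except $p=100$, and another exactly when $p\geq5$ is prime. Our second result shows that the usual default priors behave much better. Consider the condition
\begin{equation}\label{M}
h(\kappa):=\kappa^{3/2}\pi(\kappa)\ \text{ is nondecreasing on }(0,1).
\end{equation}
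The density of $\lambda$ is $2\sqrt{1-\kappa}\,h(\kappa)$. Hence \eqref{M} holds whenever $\lambda$ has a nonincreasing density, as for a half-$t$ prior with any scale and any degrees of freedom. It also holds for the beta priors
\begin{equation}\label{beta}
\pi(\kappa)\propto\kappa^{a-1}(1-\kappa)^{b-1},\qquad a>0,\quad 0<b\leq1.
\end{equation}

\begin{theorem}\label{thm:mono}
There is an absolute constant $p_0$ such that the following hold for every hyperprior satisfying \eqref{M}.
\begin{enumerate}
\item If $p\in\mathcal S(\pi)$, then $p'\in\mathcal S(\pi)$ for all $p'\geq p$.
\item If $p\in\mathcal M(\pi)$, then $p'\in\mathcal M(\pi)$ for all $p'\geq\max(p,p_0)$.
\item Each of $\mathcal M(\pi)$ and $\mathcal S(\pi)$ is nonempty if and only if
\begin{equation}\label{doubling}
\pi>0\text{ on }(0,1)\quad\text{and}\quad\limsup_{\kappa\to0}\frac{\pi(2\kappa)}{\pi(\kappa)}<\infty.
\end{equation}
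\end{enumerate}
\end{theorem}

By Part 1, the verification at $p=7$ does imply the half-Cauchy theorem for all $p\geq7$. By Parts 1 and 3, every half-$t$ prior and every prior \eqref{beta} has a finite critical dimension, below which Stein's condition fails and from which it holds. Part 2 concerns the exact risk and does not assume Stein's condition. We do not compute $p_0$, and we do not know whether $p_0=5$ is possible. None of the proofs uses a computer.

Earlier work on \eqref{model} gives sufficient conditions in a given dimension. Beta hyperpriors with $b\geq1$ are covered by \citet{Str71}, \citet{Berger} and \citet{Faith}. \citet{FSW98} imposed conditions on the logarithmic derivative of a general mixing density, and \citet{FSW25} gave constructions by integral transforms. The case $b<1$ was studied by \citet{Mar98} and \citet{MM23,MM24}. Explicit conditions of this kind often become weaker as $p$ grows. This does not give inheritance for a hyperprior that is minimax without satisfying them. We know of no earlier study of the structure of $\mathcal M(\pi)$ or $\mathcal S(\pi)$.

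Section \ref{sec:risk} writes the risk in a form that makes sense for non-integer dimensions. Section \ref{sec:any} proves Theorem \ref{thm:any} by building a perturbation that only one dimension detects. Section \ref{sec:mono} proves Theorem \ref{thm:mono} by differentiating in the dimension at a point where the risk, or its unbiased estimate, touches $p$. The lemmas are proved in the Appendix.

\section{Bayes estimators and their risk in a real dimension}\label{sec:risk}
Put $s=p/2$, $w=\|y\|^2/2$ and $\theta=\|\beta\|^2/2$. From now on $s\geq5/2$ is a real number. The posterior law of $\kappa$ is
\[
\mathrm P_{s,w}(\rd\kappa)=\frac{\kappa^se^{-w\kappa}\pi(\kappa)\,\rd\kappa}{m_s(w)},\qquad
m_s(w)=\int_0^1\kappa^se^{-w\kappa}\pi(\kappa)\,\rd\kappa .
\]
The symbols $\pe{\cdot}$, $\Var$ and $\Cov$ refer to this law, while $E$ and $\Pr$ refer to the sampling law. Let
\[
T=w\kappa,\qquad k(w)=\pe\kappa,\qquad \phi(s,w)=\pe T=wk(w).
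\]
Then $k'=-\Var\kappa<0$. More generally, for smooth $\chi$,
\begin{equation}\label{rules}
w\partial_w\pe{\chi(T)}=\pe{T\chi'(T)}-\Cov(\chi(T),T),\qquad
\partial_s\pe{\chi(T)}=\Cov(\chi(T),\log T).
\end{equation}
Stein's unbiased estimate of the risk of $\hat\beta=(1-k)y$ is $p-2\psi$, where
\begin{equation}\label{D}
\begin{split}
\psi(s,w)&=2sk-wk^2+2wk',\\
D(s,w):=w\psi(s,w)&=2s\phi+\phi^2-2\pe{T^2}=2s\phi-\phi^2-2\Var T.
\end{split}
\end{equation}
Thus Stein's condition is $D(s,\cdot)\geq0$. The function $\Delta$ of \citet{MM24} is $D/\phi$. Since $T\leq w$,
\begin{equation}\label{small}
D(s,w)\geq\phi^2>0\qquad\text{for }0<w\leq s.
\end{equation}

Let $J$ be Poisson with mean $\theta$, let $N=s+J$, and let $W$ given $J$ be $\mathrm{Gamma}(N)$ with unit scale. For integer $p$ this is the sampling law of $\|y\|^2/2$, and the risk is $p-2G(s,\theta)$ with
\[
G(s,\theta)=E[\psi(s,W)].
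\]
So minimaxity means $G(s,\cdot)\geq0$. Integration by parts gives $G(s,0)=E[Wk(2-k)]>0$.

The variable $W$ has mean $\bar w=s+\theta$ and variance at most $2\bar w$. We shall use
\begin{equation}\label{negmom}
E[W^{-1}]\leq\frac1{\bar w-2},\qquad E[N^{-j}]\leq E[W^{-j}]\leq C_j\bar w^{-j}\quad(j=2,3,\ s\geq j+1/2).
\end{equation}
The first bound follows from $E[W^{-1}]=E[(N-1)^{-1}]$ and the Poisson identity $1=(s-2)E[(N-2)^{-1}]+\theta E[(N-1)^{-1}]$. The second follows from $E[W^{-j}]=E[\{(N-1)\cdots(N-j)\}^{-1}]$ and $E[\{(J+1)\cdots(J+j)\}^{-1}]\leq\theta^{-j}$. In particular, $\bar w/W\to1$ in $L^1$ as $\bar w\to\infty$.

Minimaxity bounds the shrinkage function, whatever the hyperprior.

\begin{lemma}\label{lem:K}
There are constants $K_s$, depending only on $s$, such that $G(s,\cdot)\geq0$ implies $\phi(s,\cdot)\leq K_s$. They satisfy $K_s/s\to2$ as $s\to\infty$.
\end{lemma}
The proof is in Appendix \ref{app:K}.

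\section{Minimaxity under general hyperpriors (Proof of Theorem \ref{thm:any})}\label{sec:any}
We use the variable $v=1/\kappa$, with density $g(v)=v^{-2}\pi(1/v)$. Then
\[
m_s(w)=\int v^{-s}e^{-w/v}g(v)\,\rd v,
\]
and $T=w/v$ has posterior density proportional to $t^{s-2}e^{-t}g(w/t)$. These formulas and \eqref{D} also define $D=D_g$ for unnormalized $g$ on $(0,\infty)$.

A \emph{profile} is a positive $C^\infty$ function $g$ on $I=[1,\infty)$ or $I=(0,\infty)$, taken to be zero outside $I$, whose exponent $\ell(v)=vg'(v)/g(v)$ has two properties. First, $\ell\geq-5/4$. Second, $\ell$ equals a nonpositive constant near $\infty$ and, if $I=(0,\infty)$, a nonpositive constant near $0$. In this section $2s$ ranges over $\{5,6,\dots\}$. A profile is \emph{$s$-good} if $D_g(s,w)>0$ for all $w>0$.

Suppose that $g_2$ is a profile on $(0,\infty)$ whose exponent near $0$ equals that of the profile $g_1$ near $\infty$. For large $R$, define the profile
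\[
(g_1\#_Rg_2)(v)=\begin{cases}g_1(v),&v\leq\sqrt R,\\ c_R\,g_2(v/R),&v\geq\sqrt R,\end{cases}
\]
where $c_R$ makes the two pieces agree.

\begin{proof}[Proof of Theorem \ref{thm:any}]
Start with $g_0(v)=v^{-5/4}$ on $[1,\infty)$, one of the priors of \citet{Str71}. Here $T$ is $\mathrm{Gamma}(s+1/4)$ conditioned on $T<w$. Hence $\phi$ increases in $w$ and $\phi<s+1/4<2s-2$. Since $D=\phi(2s-2-\phi)+2w\partial_w\phi$, the profile $g_0$ is $s$-good for every $s$.

List the elements of $\{5,6,\dots\}\setminus A$ as $2s_1,2s_2,\dots$. Let $b_n$ be the profile that Lemma \ref{lem:block} below provides for $s_n$, and choose $w_n$ with $D_{b_n}(s_n,w_n)<0$. We define $g_n=g_{n-1}\#_{R_n}b_n$ inductively. Three things happen as $R_n\to\infty$.

First, by Lemma \ref{lem:glue} below, $g_n$ is eventually $s$-good for all $s$ with $2s\in A$.

Second, $\|g_n-g_{n-1}\|_{L^1}\to0$. Indeed, the two functions agree for $v\leq\sqrt{R_n}$, and both are at most $Cv^{-5/4}$ with $C$ independent of $R_n$.

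Third, take $s=s_n$ and $\theta_n=R_nw_n$. Then $W/R_n\to w_n$ in probability and $\theta_n/W\to1$ in $L^1$. Lemma \ref{lem:glue} therefore gives
\[
\theta_nG_{g_n}(s_n,\theta_n)=E\Bigl[\frac{\theta_n}WD_{g_n}(s_n,W)\Bigr]\to D_{b_n}(s_n,w_n)<0 .
\]

Each $m_s(w)$ is continuous in $g\in L^1[1,\infty)$, and $|\psi|\leq2s+2w$. So $G_g(s,\theta)$ is $L^1$-continuous on the nonzero nonnegative $g$. Once $R_n$ is fixed with $G_{g_n}(s_n,\theta_n)<0$, there is thus $\epsilon_n>0$ such that $G_g(s_n,\theta_n)<0$ whenever $\|g-g_n\|_{L^1}\leq\epsilon_n$. Put $\epsilon_0=1$, and choose each $R_n$ so large that also $R_n\geq n$ and
\[
\|g_n-g_{n-1}\|_{L^1}\leq2^{-n}\min_{j<n}\epsilon_j .
\]

The sequence $g_n$ stabilizes on bounded intervals and converges in $L^1$ to a positive smooth integrable function $g$. (If the list is finite, $g$ is the last term.) For $2s\in A$ we have $D_g(s,w)=\lim_nD_{g_n}(s,w)\geq0$. For every $n$ we have $G_g(s_n,\theta_n)<0$. Normalizing $g$ gives the required hyperprior.
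\end{proof}

The proof relied on two lemmas.

\begin{lemma}\label{lem:glue}
Let $g=g_1\#_Rg_2$. For fixed $s$, the function $D_g(s,\cdot)$ is bounded uniformly in $R$, and as $R\to\infty$,
\[
\sup_{w\in I,\,w\leq\sqrt R}|D_g(s,w)-D_{g_1}(s,w)|+\sup_{w\geq\sqrt R}|D_g(s,w)-D_{g_2}(s,w/R)|\to0 .
\]
For all large $R$, the profile $g$ is $s$-good simultaneously for every $s$ for which $g_1$ and $g_2$ are both $s$-good.
\end{lemma}

\begin{lemma}\label{lem:block}
Let $2s_0\in\{5,6,\dots\}$. There is a profile on $(0,\infty)$, with exponent $-5/4$ at both ends, that is $s$-good for every $s\neq s_0$ and has $D(s_0,w)<0$ for some $w$.
\end{lemma}
Both are proved in Appendix \ref{app:block}.

\section{Minimaxity under monotone hyperpriors (Proof of Theorem \ref{thm:mono})}\label{sec:mono}
Assume \eqref{M}. Lemmas \ref{lem:reg}--\ref{lem:touchG} are stated at the end of this section.

\medskip
[\textbf{Part 1}] Let $p\in\mathcal S(\pi)$. Let $\sigma$ be the supremum of those $s$ such that $D(s',\cdot)\geq0$ for all $s'\in[p/2,s]$, and suppose that $\sigma<\infty$. By continuity $D(\sigma,\cdot)\geq0$, so $\phi(\sigma,\cdot)$ is bounded by Lemma \ref{lem:K}. There are $s_n\downarrow\sigma$ and $w_n$ with
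\[
D(s_n,w_n)<0\leq D(\sigma,w_n),
\]
and $w_n>\sigma$ by \eqref{small}. The derivative bounds in Part 1 of Lemma \ref{lem:reg} give
\begin{equation}\label{touch}
D(\sigma,w_n)\to0,\qquad\limsup_n\partial_sD(\sigma,w_n)\leq0 .
\end{equation}
Apply Taylor's formula in $\log w$ to $D(\sigma,w_ne^{\pm\epsilon})\geq0$. It gives $\limsup_n|w_n\partial_wD(\sigma,w_n)|\leq C\epsilon$ for every small $\epsilon$. Hence $w_n\partial_wD(\sigma,w_n)\to0$, and \eqref{touch} contradicts Lemma \ref{lem:touchD}. So $\sigma=\infty$.

\medskip
[\textbf{Part 2}] Let $p\in\mathcal M(\pi)$, and let $s_*$ be the constant of Lemma \ref{lem:touchG}. There are finitely many $p<2s_*$. For these, Lemma \ref{lem:K} and Part 3 of Lemma \ref{lem:reg} give an absolute $p_0$ such that $\mathcal S(\pi)$ contains all $p'\geq p_0$.

Now let $p\geq2s_*$. Define $\sigma$ as in Part 1 with $G$ in place of $D$, and suppose that $\sigma<\infty$. Then $G(\sigma,\cdot)\geq0$, the function $\phi(\sigma,\cdot)$ is bounded, and $G(s_n,\theta_n)<0$ for some $s_n\downarrow\sigma$ and $\theta_n\geq0$. By the mean value theorem, $\partial_sG(s_n',\theta_n)<0$ for some $s_n'\in(\sigma,s_n)$. We may assume that $\theta_n\to\theta\in[0,\infty]$.

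If $\theta<\infty$, then $G(\sigma,\theta)=0$ and $\partial_sG(\sigma,\theta)\leq0$. This contradicts Lemma \ref{lem:touchG}.

If $\theta=\infty$, Parts 1 and 2 of Lemma \ref{lem:reg} give $\liminf_{w\to\infty}D(\sigma,w)\geq0$, together with \eqref{touch} for $w_n=\theta_n$. The Taylor argument above applies again and contradicts Lemma \ref{lem:touchD}. So $\sigma=\infty$.

\medskip
[\textbf{Part 3}] If $\mathcal M(\pi)\neq\emptyset$, then \eqref{doubling} holds by Lemma \ref{lem:K} and Part 4 of Lemma \ref{lem:reg}. If \eqref{doubling} holds, then $\mathcal S(\pi)\neq\emptyset$ by Parts 4 and 3 of Lemma \ref{lem:reg}. Since $\mathcal S(\pi)\subset\mathcal M(\pi)$, the theorem follows. \qed

\medskip
Here are the lemmas that were used. Each assumes \eqref{M}.

\begin{lemma}\label{lem:reg}
In Parts 1--3, suppose that $\phi(s,\cdot)\leq K<\infty$.
\begin{enumerate}
\item On $\{(s',w):s\leq s'\leq s+1,\ w\geq1\}$, the quantity $\pe{T^{-1}+e^{T/4}}$ is bounded. So are $D$ and each of its partial derivatives in $(s',\log w)$.
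\item $G$ is continuously differentiable on $[s,s+1]\times[0,\infty)$. As $\theta\to\infty$, uniformly in $s'\in[s,s+1]$,
\[
\theta G(s',\theta)-D(s',\theta)\to0,\qquad\theta\,\partial_sG(s',\theta)-\partial_sD(s',\theta)\to0 .
\]
\item $D(s',\cdot)>0$ for all $s'$ above a bound that depends only on $s$ and $K$.
\item $\phi(s,\cdot)$ is bounded if and only if \eqref{doubling} holds.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:touchD}
Let $s\geq5/2$ and let $\phi(s,\cdot)$ be bounded. If $w_n\geq1$, $D(s,w_n)\to0$ and $w_n\partial_wD(s,w_n)\to0$, then $\liminf_n\partial_sD(s,w_n)>0$.
\end{lemma}

\begin{lemma}\label{lem:touchG}
There is an absolute constant $s_*$ with the following property. If $s\geq s_*$, $G(s,\cdot)\geq0$ and $G(s,\theta)=0$, then $\partial_sG(s,\theta)>0$.
\end{lemma}
The proofs are in Appendices \ref{app:reg}, \ref{app:D} and \ref{app:G}.

\appendix
\section{Proof of Lemma \ref{lem:K}}\label{app:K}
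By \eqref{D}, $D\leq s^2-(\phi-s)^2$. Hence $G(s,\theta)\geq0$ and \eqref{negmom} give
\[
E\Bigl[\frac{\{\phi(s,W)-s\}^2}W\Bigr]\leq\frac{s^2}{\bar w-2}.
\]
Put $\delta=(2/s)^{1/3}<1$ and $r=(1+\delta)/(1-\delta)$. Given $w\geq(1+\delta)s$, choose $\theta$ so that $w=(1+\delta)\bar w$. By Chebyshev's inequality, the event $w/r\leq W\leq w$ has probability at least $1-2/(s\delta^2)=1-\delta$. On this event $\phi(s,W)\geq\phi(s,w)/r$, because $k$ is decreasing. Therefore $\{\phi(s,w)/r-s\}_+^2/(r\bar w)\leq s^2/(\bar w-2)$, and
\[
\phi(s,w)\leq K_s:=sr\Bigl(1+\sqrt{rs/(s-2)}\Bigr).
\]
For $w<(1+\delta)s$ the same bound follows from $\phi\leq w$. Since $r\to1$, we have $K_s/s\to2$.

\section{Proof of Lemmas \ref{lem:glue} and \ref{lem:block}}\label{app:block}
We begin with two facts about a profile $g$.

\medskip
[Large $s$] We integrate by parts as in \citet{FSW98}. Integrating the $v$-derivatives of $v^{1-s}e^{-w/v}g$ and $wv^{-s}e^{-w/v}g$ over $I$ gives
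\begin{equation}\label{ibp}
\phi=s-1-\pe\ell-B,\qquad D=\phi^2+2\pe{T\ell}+2wB,
\end{equation}
where $B=e^{-w}g(1)/m_s(w)$ if $I=[1,\infty)$, and $B=0$ otherwise. It follows that
\begin{equation}\label{larges}
g\text{ is $s$-good whenever }s\geq5+\sup\ell_+ .
\end{equation}
Indeed, if $B\leq1$, then $\phi\geq3$ and $D\geq\phi(\phi-5/2)>0$. If $B>1$, then $I=[1,\infty)$, so either \eqref{small} applies or $D\geq2s-25/16>0$.

\medskip
[Fixed $s$] For $w\in I$, the density of $T$ is proportional to $t^{s-2}e^{-t}r_w(t)$ with $r_w(t)=g(w/t)/g(w)$. Put $C_g=\exp\int_I\ell_+(v)\,\rd v/v<\infty$. Then
\[
r_w(t)\leq C_g+t^{5/4}\quad(t>0),\qquad r_w(t)\geq t^{5/4}\quad(0<t\leq1).
\]
So $|D|$ is bounded in terms of $s$ and $C_g$. (For $w<1$ and $I=[1,\infty)$, use $T\leq1$.) Dominated convergence gives the following continuity principle. If two families of ratios $r_w$, with bounded $C_g$, differ by $o(1)$ uniformly on compact $t$-intervals of $(0,\infty)$, then their values of $D$ differ by $o(1)$.

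When $r_w(t)=t^{-l}$ with $-5/4\leq l\leq0$, the variable $T$ is $\mathrm{Gamma}(s-1-l)$ and
\begin{equation}\label{power}
D=(s-1)^2-l^2\geq11/16 .
\end{equation}
Thus $D$ has a positive limit at each open end of $I$. In particular, an $s$-good profile has $\inf_{w\in I}D(s,w)>0$.

\medskip
[Lemma \ref{lem:glue}] For $g=g_1\#_Rg_2$, neither $C_g$ nor $\sup\ell_+$ depends on $R$. For $w\leq\sqrt R$, the ratio $r_w$ agrees with that of $g_1$ on $t\geq CR^{-1/2}$. For $w\geq\sqrt R$, it agrees with the ratio of $g_2$ at $w/R$ on $t\leq\sqrt R/C$. This gives the uniform bound and the uniform convergence. For each fixed $s$, goodness is then preserved for large $R$, by the positive infima and \eqref{small}. By \eqref{larges}, only finitely many $s$ have to be considered.

\medskip
[Lemma \ref{lem:block}] Let $H$ be a smooth function with $H=0$ on $(-\infty,1]$, $H=1$ on $[2,\infty)$ and $0\leq H'\leq2$. For large $V\geq8$, define on $(0,\infty)$
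\[
g(v)=1+V^{-1/4}\{1-H(v)\}+V^{s_0-1/2}H(v/V).
\]
This is a profile with exponent $0$ at both ends. It has a small step down, followed much later by a large step up. Put $n_s(w)=\int_1^2v^{-s}e^{-w/v}H'(v)\,\rd v$, which lies in $(0,1)$ and decreases in $w$. By \eqref{ibp},
\begin{equation}\label{core}
\frac{m_s(w)}wD(s,w)=\frac{w\,m_{s+1}(w)^2}{m_s(w)}-2V^{-1/4}n_s(w)+2V^{s_0-1/2-s}n_s(w/V).
\end{equation}

If $s\leq s_0-1/2$, the third term of \eqref{core} outweighs the second, so $g$ is $s$-good.

If $s\geq s_0+1/2$, the first term does so. To see this, note that
\[
m_{s+1}\geq\Gamma(s)w^{-s},\qquad m_s\leq2\Gamma(s)w^{1-s}+8^{s_0+1/2-s}.
\]
On $[1,2]$ we have $v^{-s}\leq2v^{-s-1}$ and $v^{-s}\leq2^sv^{-2s}$. The duplication formula gives $\Gamma(2s-1)\leq4^{s-1}\Gamma(s)^2$. Hence
\[
n_s\leq4\Gamma(s)w^{-s},\qquad n_s\leq8^s\Gamma(s)^2w^{1-2s}.
\]
Together these give $n_sm_s\leq(8+8^{s_0+1/2})\,w\,m_{s+1}^2$. So for large $V$, the profile is $s$-good for all these $s$ at once.

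If $s=s_0$ and $w=1$, then $m_{s+1}=O(1)$ and $m_s\geq cV^{1/2}$ as $V\to\infty$, with $c>0$. So \eqref{core} equals $-2V^{-1/4}n_{s_0}(1)+O(V^{-1/2})$, which is negative for large $V$.

It remains to change the exponents at the ends. Let $g_-$ and $g_+$ be profiles on $(0,\infty)$ with exponents
\[
\ell_{g_-}(v)=-\tfrac54\{1-H(\epsilon\log v)\},\qquad\ell_{g_+}(v)=-\tfrac54H(\epsilon\log v).
\]
For both, $C_{g_\pm}=1$, and $r_w(t)-t^{-\ell(w)}\to0$ as $\epsilon\to0$, uniformly in $w$ and on compact $t$-intervals. By the continuity principle, \eqref{power} and \eqref{larges}, both are $s$-good for every $s$ when $\epsilon$ is small. Two applications of Lemma \ref{lem:glue} show that $(g_-\#_Rg)\#_{R'}g_+$ has the required properties when $R$, and then $R'$, is large.

\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}
Put $\nu=s-1/2$. The posterior density of $T$ is proportional to
\begin{equation}\label{shape}
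t^{\nu-1}e^{-t}h(t/w),\qquad0<t<w.
\end{equation}
Since $h$ is nondecreasing, for $c\leq w$ we have the stochastic ordering
\begin{equation}\label{order}
(T\mid T\leq c)\ \geq_{\rm st}\ (X\mid X\leq c),\qquad X\sim\mathrm{Gamma}(\nu).
\end{equation}
Also $\phi=-\rd\log m_s/\rd\log w$, so $\phi(s,\cdot)\leq K$ implies
\begin{equation}\label{mgf}
\pe{e^{zT}}=\frac{m_s((1-z)w)}{m_s(w)}\leq(1-z)^{-K},\qquad0<z<1.
\end{equation}

\medskip
[Part 1] By \eqref{order} with $c=1$ and by \eqref{mgf}, $\pe{T^{-1}+e^{T/2}}$ is bounded for $s'=s$ and $w\geq1$. Passing from $s$ to $s'$ multiplies the density by $T^{s'-s}/\pe{T^{s'-s}}$. By Jensen's inequality the denominator is at least $\pe{T^{-1}}^{s-s'}$. This proves the first bound. By \eqref{rules}, each derivative of $D$ is a polynomial in $s'$ and in moments $\pe{T^j(\log T)^i}$ with $i,j\geq0$. These moments are bounded.

\medskip
[Part 2] The functions $D$ and $\partial_sD$ are bounded for all $w>0$, by Part 1 and continuity on $0\leq w\leq1$. So we may differentiate under the integral sign, which gives continuous derivatives and
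\begin{equation}\label{Gs}
\partial_sG=E[\partial_s\psi]+E[\psi S],\qquad S=\log W-\Gamma'(N)/\Gamma(N).
\end{equation}
Here $E[S^2]=E[(\log\Gamma)''(N)]\leq E[(N-1)^{-1}]\to0$ as $\theta\to\infty$. By $|\psi|\leq C/w$, \eqref{negmom} and the Cauchy--Schwarz inequality, $\theta E[\psi S]\to0$. Both limits now follow, because $\theta/W\to1$ in $L^1$ and $D$ and $\partial_sD$ are bounded and Lipschitz in $\log w$ on $w\geq1$.

\medskip
[Part 3] By \eqref{small} we may assume that $x=w/s'\geq1$. Put $U=x\kappa$ and $Q=\mathrm P_{s,2Kx}$. Under $Q$ the mean of $2KU$ is at most $K$, so $Q(U\leq1)\geq1/2$. By \eqref{order},
\[
Q(1-\epsilon/2\leq U\leq1)\geq c(s,K,\epsilon)>0 .
\]
With $F(u)=u-\log u$, the density $\rd\mathrm P_{s',w}/\rd Q$ is proportional to $\omega(U)=U^{-s}e^{2KU}e^{-s'F(U)}$. Hence, under $\mathrm P_{s',w}$,
\[
\pe{(U-1)^2}\leq\epsilon^2+\frac{\sup_{|u-1|\geq\epsilon}(u-1)^2\omega(u)}{c(s,K,\epsilon)\inf_{1-\epsilon/2\leq u\leq1}\omega(u)} .
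\]
For small $\epsilon$ we have $F(1\pm\epsilon)>F(1-\epsilon/2)$, so the fraction tends to $0$ as $s'\to\infty$. By \eqref{D}, $D(s',w)/s'^2\to1$ uniformly in $w\geq s'$, at a rate depending only on $s$ and $K$.

\medskip
[Part 4] Suppose that $\phi\leq K$. Then $\mathrm P_{s,w}(T\leq2K)\geq1/2$ for every $w$, so $h>0$ everywhere. For $w>5K$, the inequality $\mathrm P_{s,w}(4K\leq T\leq5K)\leq\mathrm P_{s,w}(T\leq2K)$ and \eqref{shape} give
\[
h(4K/w)\int_{4K}^{5K}t^{\nu-1}e^{-t}\,\rd t\leq h(2K/w)\,\Gamma(\nu).
\]
This proves \eqref{doubling}.

Conversely, iterating \eqref{doubling} gives constants $C,\alpha,\kappa_0>0$ with $h(t\kappa)\leq Ct^\alpha h(\kappa)$ for $t\geq1$ and $t\kappa\leq\kappa_0$. In particular $h(1/w)\geq cw^{-\alpha}$ for large $w$. Therefore
\[
\int_0^wt^\nu e^{-t}h(t/w)\,\rd t\leq C'h(1/w)+w^{\nu+1}e^{-\kappa_0w}\int_0^1h(\kappa)\,\rd\kappa=O(h(1/w)).
\]
The integral of \eqref{shape} is at least $h(1/w)\int_1^2t^{\nu-1}e^{-t}\,\rd t$. So $\phi$ is bounded for large $w$, and $\phi\leq w$ covers the remaining $w$.

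\section{Proof of Lemma \ref{lem:touchD}}\label{app:D}
We replace the posterior by its two-point Gauss quadrature, a standard device in moment problems \citep{KS}. Thus $\tilde T$ takes two values $0<t_1<t_2<w$ and has the same first three moments as $T$. If $\chi''''\leq0$, then $\chi$ lies below its cubic Hermite interpolant at $t_1,t_2$, and so $\pe{\chi(T)}\leq\pe{\chi(\tilde T)}$. Write
\[
L(t_1,t_2)=\frac{t_2-t_1}{\log t_2-\log t_1}
\]
for the logarithmic mean.

\medskip
[Step 1: a bound on $\partial_sD$] Let $q(t)=t^2-(s+\phi)t+(\phi^2+D)/2$. By \eqref{D} and \eqref{rules},
\begin{equation}\label{q}
\pe{q(T)}=0,\qquad\pe{Tq(T)}=s\phi-D+\tfrac12w\partial_wD,\qquad\partial_sD=2\phi-2\pe{q(T)\log T}.
\end{equation}
By Lemma \ref{lem:reg}, $\phi\geq1/\pe{T^{-1}}$ is bounded away from $0$ along $w_n$. So $\phi^2+D>0$ for large $n$, and then
\[
\{q(t)\log t\}''''=-\frac2{t^2}-\frac{2(s+\phi)}{t^3}-\frac{3(\phi^2+D)}{t^4}<0 .
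\]
On $\{t_1,t_2\}$ the logarithm is affine with slope $1/L(t_1,t_2)$. Hence
\begin{equation}\label{DsL}
\partial_sD\geq2\phi-\frac{2\pe{Tq(T)}}{L(t_1,t_2)}=2\phi-\frac{2s\phi+o(1)}{L(t_1,t_2)} .
\end{equation}
Similarly, $q$ is affine on $\{t_1,t_2\}$ with slope $t_1+t_2-s-\phi$, so
\begin{equation}\label{nodes}
\pe{Tq(T)}=(t_1+t_2-s-\phi)\Var T,\qquad\Var T=(\phi-t_1)(t_2-\phi).
\end{equation}

\medskip
[Step 2: the use of monotonicity] We claim that
\begin{equation}\label{node1}
s-\frac12=\nu\leq t_1+\frac{3t_1}{t_2-t_1}.
\end{equation}
Let $\chi(t)=(t-\nu)(t_2-t)+3t$. Then
\[
-\{t^\nu e^{-t}(t_2-t)_+^3\}'=t^{\nu-1}e^{-t}\chi(t)(t_2-t)_+^2 .
\]
Integrating this against the nondecreasing function $h(t/w)$ gives $\pe{\chi(T)(t_2-T)_+^2}\geq0$. Moreover,
\[
\pe{(T-t_1)(t_2-T)_+^2}\leq\pe{(T-t_1)(t_2-T)^2}=0 .
\]
If \eqref{node1} fails, then $\chi(t_1)<0$ and $t_1<\nu$, so $\chi'(t_1)=t_2+\nu-2t_1+3>0$. Concavity gives $\chi(t)\leq\chi(t_1)+\chi'(t_1)(t-t_1)$. Then $\pe{\chi(T)(t_2-T)_+^2}<0$, a contradiction.

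\medskip
[Step 3: the limit] All positive moments of $T$ are bounded along $w_n$, and $\Cov(q(T),T)=s\phi+o(1)$. By the Cauchy--Schwarz inequality, $\Var T$ is bounded away from $0$. By \eqref{nodes}, the nodes are bounded and stay apart. Let $(u_1,u_2,\mu)$ be any subsequential limit of $(t_1,t_2,\phi)/s$. Then $0<u_1<\mu<u_2$, where positivity comes from \eqref{node1}. By \eqref{DsL}, it suffices to prove that $L(u_1,u_2)>1$.

Since $D\to0$, we have $\Var T/s^2\to\mu(2-\mu)/2$. Also $t_2\geq\pe{T^2}/\phi$ gives $u_2\geq1+\mu/2>1$. Put $\eta=u_1+u_2-1-\mu$. In the limit, \eqref{nodes} gives $\eta>0$ and
\begin{equation}\label{circle}
s=\frac2{\eta(2-\mu)},\qquad(1-u_1)^2+(u_2-1)^2=1+\eta^2 .
\end{equation}
In particular $u_2=1+\sqrt{u_1(2-u_1)+\eta^2}$.

Suppose that $L(u_1,u_2)\leq1$. Equivalently, $F(u_2)\leq F(u_1)$, where $F(u)=u-\log u$ decreases on $(0,1)$ and increases on $(1,\infty)$. Thus $u_1<1$. If $u_1\geq1/2$, then $u_2>1.86$ and $F(u_2)>1.23>F(1/2)\geq F(u_1)$. So $u_1<1/2$. By \eqref{node1},
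\[
s\leq\frac1{1-u_1}\Bigl(\frac12+\frac{3u_1}{1-u_1+\sqrt{u_1(2-u_1)}}\Bigr).
\]
The right side increases in $u_1$. It is below $2.43$ at $u_1=0.42$ and below $3.2$ at $u_1=1/2$. As $s\geq5/2$, we conclude that
\[
u_1>0.42\qquad\text{and}\qquad s<3.2 .
\]
Next, $F(0.42)<1.29<F(1.97)$ gives $u_2<1.97$. So $\eta^2<0.58^2+0.97^2-1<0.53^2$. The expression $\mu=u_1+\sqrt{u_1(2-u_1)+\eta^2}-\eta$ increases in $u_1$ and decreases in $\eta$, whence $\mu>0.86$. Now \eqref{circle} gives $s>2/(0.53\times1.14)>3.3$, a contradiction.

\section{Proof of Lemma \ref{lem:touchG}}\label{app:G}
Take any sequence of triples $(\pi,s,\theta)$ that satisfy the hypotheses, with $s\to\infty$. It suffices to show that $\partial_sG>0$ eventually. All limits below are along this sequence. Put $x=\bar w/s\geq1$. Since $G(s,0)>0$, we have $\theta>0$ and $\partial_\theta G=0$.

\medskip
[Step 1: the shrinkage at a touching point] Let $U=T/s$, $\mu=\phi/s$ and $d=D/s^2$. Lemma \ref{lem:K} and Chernoff's bound from \eqref{mgf} give $\pe{(U-2)_+^2}=o(1)$ uniformly in $w$. In particular $\mu$, $\Var U$ and $d$ are uniformly bounded. By \eqref{order} with $c=s$, we have $\pe{(1-U)_+}=o(1)$ uniformly in $w\geq s$. Hence
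\[
d=(\mu-2)^2-2\pe{(U-1)(U-2)}\geq(\mu-2)^2-o(1)\qquad(w\geq s).
\]
For $w\leq s$, \eqref{small} gives $d\geq(w/s)^2k(s)^2$, and $k(s)=\mu(s)\to1$.

Now $E[d(W)\bar w/W]=xG/s=0$ and $\bar w/W\to1$ in $L^1$. Since $d\geq-o(1)$, it follows that $d(W)\to0$ in probability. Since $\Pr(W<s/2)\to0$, the two lower bounds on $d$ force $\mu(W)\to2$ in probability. Then also $\Var U=\{\mu(2-\mu)-d\}/2\to0$ in probability at $w=W$. By \eqref{negmom}, $(\bar w/W)^2$ is uniformly integrable. We obtain $xk(W)\to2$ in probability and
\begin{equation}\label{limits}
xE[k]\to2,\qquad x^2E[k^2]\to4,\qquad x^2E[k']\to0,\qquad(E[\psi^2])^{1/2}=o(s/x).
\end{equation}

\medskip
[Step 2: the change in the sampling law] Let $Z=W/N-1$ and $\psi'=\partial_w\psi$. The Poisson--gamma representation gives
\[
E[\psi Z]=\partial_\theta G=0,\qquad E[\psi']=E\Bigl[\psi\Bigl(1-\frac{N-1}W\Bigr)\Bigr].
\]
We have $0\leq Z-\log(1+Z)\leq Z^2/(1+Z)$ and $0<\log N-\Gamma'(N)/\Gamma(N)<1/N$. Hence both $1-(N-1)/W$ and the score $S$ in \eqref{Gs} differ from $Z$ by at most
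\[
\frac1W+\frac1N+\frac{Z^2}{1+Z}.
\]
Given $N$, this quantity has $L^2$ norm $O(1/N)$. By \eqref{negmom}, its unconditional $L^2$ norm is $O(1/\bar w)$. With \eqref{limits} and $\bar w=sx$, this gives
\begin{equation}\label{negl}
E[\psi']=o(x^{-2}),\qquad E[\psi S]=o(x^{-2}).
\end{equation}

\medskip
[Step 3: the change in the estimator] The density of $W$ is
\[
f(w)=w^{s-1}e^{-w-\theta}\sum_{j\geq0}\frac{(\theta w)^j}{j!\,\Gamma(s+j)}
=\frac{w^{s-1}e^{-w-\theta}}{\Gamma(s)}\prod_{i\geq1}\Bigl(1+\frac{\theta w}{a_i}\Bigr),
\]
with $a_i>0$ and $\sum1/a_i<\infty$, by the product formula for Bessel functions \citep[Section 15.41]{Watson}. Put
\[
k^*(w)=1-\frac{E[J\mid W=w]}w=1-\sum_{i\geq1}\frac\theta{a_i+\theta w}.
\]
Then $k^*$ increases to $1$, and $(wf)'=(s-wk^*)f$. The linearization of $\psi$ in $k$ is $\mathcal L\chi=2s\chi-2wk\chi+2w\chi'$. Thus
\[
\psi'=\mathcal Lk'-k^2+2k',\qquad\partial_s\psi=2k+\mathcal L\partial_sk .
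\]
For $\chi=k'$ and $\chi=\partial_sk$, integration by parts gives $E[\mathcal L\chi]=\int2w(k^*-k)\chi f\,\rd w$. Define
\[
\gamma(w)=\frac{\Cov(\kappa,\log\kappa)}{\Var\kappa}>0,\qquad\Lambda(\rd w)=2w(k^*-k)(-k')f\,\rd w .
\]
Then $\partial_sk=-\gamma k'$. By \eqref{Gs}, \eqref{limits} and \eqref{negl},
\begin{equation}\label{Lambda}
x^2\int\rd\Lambda\to-4,\qquad x\,\partial_sG=4+x\int\gamma\,\rd\Lambda+o(1).
\end{equation}
The function $k^*-k$ is increasing and is positive for large $w$, while $\Lambda$ has negative total mass. So $\Lambda$ is negative on an interval $(0,w_0)$ and positive on $(w_0,\infty)$, where $k(w_0)=k^*(w_0)$.

The function $\gamma$ is nondecreasing. Indeed, let $\varrho(\kappa)=\log\kappa-\pe{\log\kappa}-\gamma(\kappa-k)$. Differentiation gives $\gamma'=-\pe{(\kappa-k)^2\varrho}/\Var\kappa$. The function $\varrho$ is strictly concave and orthogonal to affine functions, so it has two zeros $\kappa_1,\kappa_2$. Hence $\pe{(\kappa-k)^2\varrho}=\pe{(\kappa-\kappa_1)(\kappa-\kappa_2)\varrho}\leq0$.

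Let $\bar\gamma$ be the average of $\gamma$ under the negative part $\Lambda_-$ of $\Lambda$. Then $\gamma\geq\bar\gamma$ on $(w_0,\infty)$, so $\int\gamma\,\rd\Lambda\geq\bar\gamma\int\rd\Lambda$. By \eqref{Lambda},
\begin{equation}\label{final}
x\,\partial_sG\geq4-\{4+o(1)\}\,\bar\gamma/x+o(1).
\end{equation}

\medskip
[Step 4: a bound on $\bar\gamma$] We first show that, uniformly in $w$,
\begin{equation}\label{kgamma}
k\gamma\leq2\log2+o(1).
\end{equation}
With $\xi=\kappa/k$ we have $k\gamma=\pe{(\xi-1)\log\xi}/\pe{(\xi-1)^2}$. Since $\phi\leq K_s$, the density of $\xi$ on $(0,1)$ is $\xi^{\nu-1}e^{-K_s\xi}$ times a nondecreasing function. Fix $0<c<c'<1/2$. As $K_s/s\to2$ and $\log\xi-2\xi$ increases on $(0,1/2)$,
\[
\pe{(\xi-1)\log\xi\;1_{\{\xi<c\}}}=o(1)\,\mathrm P_{s,w}(c'<\xi<1/2)=o(1)\pe{(\xi-1)^2}.
\]
For $\xi\geq c$ we have $(\xi-1)\log\xi\leq(\xi-1)^2\log(1/c)/(1-c)$. Letting $c\uparrow1/2$ proves \eqref{kgamma}.

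Next we show that the average of $1/(xk)$ under $\Lambda_-$ is at most $\log2+o(1)$. Let $w_1=\bar w+1$. The series for $f$ gives $E[J(J+s-1)\mid W=w]=\theta w$. Since $\theta w_1<(\theta+1)(\theta+s)$, Jensen's inequality gives $E[J\mid W=w_1]<\theta+1$. This says that $k^*(w_1)>s/w_1$, so $wf$ decreases on $[w_1,\infty)$. The central limit theorem gives $\Pr(W\geq w_1)\to1/2$. Since $k$ decreases and $xk(W)\to2$ in probability,
\[
z_1:=xk(w_1)\geq2-o(1).
\]
Thus $1/(xk)\leq1/2+o(1)$ on $(0,w_1]$, which settles the case $w_0\leq w_1$.

If $w_0>w_1$, then $z_0:=xk(w_0)=xk^*(w_0)\geq xs/w_1=1-o(1)$. In the variable $z=xk(w)$, the restriction of $\Lambda_-$ to $(w_1,w_0)$ has density $2wf(k-k^*)/x$ on $(z_0,z_1)$. This density increases in $z$. So the average of $1/z$ under it is at most the uniform average, which is
\[
1/L(z_0,z_1)\leq1/L(1,2)+o(1)=\log2+o(1).
\]
Together with the bound on $(0,w_1]$, this proves the claim.

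Combining the claim with \eqref{kgamma} gives $\bar\gamma/x\leq2(\log2)^2+o(1)$. Since $2(\log2)^2<0.97$, \eqref{final} yields $\liminf x\,\partial_sG\geq0.12>0$.

\end{document}
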